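# A Complete Complexity Classification of Labeling Function Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

The rule repair problem asks for the fewest changes to the outputs of $m$ labeling functions on $n$ labeled datapoints that meet given thresholds on evidence and accuracy. Li, Gilad, Glavic, Miao, and Roy proved it NP-hard. We determine its complexity for every fixed choice of rational thresholds and every fixed number of classes. With arbitrary refinement predicates there are three possibilities: the problem is polynomial, its best approximation ratio is $(1\pm o(1))\ln n$, or it is NP-hard to approximate within $n^{1-\varepsilon}$ already for a constant number of labeling functions. When the predicates can separate any two datapoints, the problem is either polynomial or admits no approximation scheme. In the latter case, the best additive error achievable in polynomial time is $\Theta(\min(n,m))$.

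## 1 Introduction

Programmatic weak supervision produces training data by aggregating the votes of heuristics called labeling functions (LFs) [13]. Li et al. [9] proposed to repair faulty LFs using a small labeled sample. Their system, RuleCleaner, represents each LF as a decision tree. It grows the trees until every sampled datapoint receives enough votes, the votes on each datapoint are accurate enough, and each LF is accurate enough. Among such repairs it seeks one that changes the fewest outputs.

Theorem 1 of [9] states that this problem is NP-hard. Its reduction uses an unbounded number of LFs, accuracy thresholds that depend on the instance, and a single constant predicate for refinements. The system operates in a different regime. Its thresholds are constants, with about $0.7$ recommended, and its predicates can tell any two datapoints apart. There the problem becomes a mixed-integer linear program (MILP), to which that reduction does not apply. The theorem also leaves approximation open.

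*We classify the complexity of rule repair in both regimes, for all fixed thresholds.*

**Example 1.** An LF labels five reviews correctly, mislabels three, and abstains on two. It must reach accuracy $0.7$. Correcting one mistake suffices, giving $6/8$. Turning one abstention into a correct vote gives only $6/9$, while turning both gives $7/10$. If the two reviews need extra votes anyway, the second option repairs the LF for free. However, other LFs may compete for the same votes. We show that this choice between one correction and two new votes makes the MILP hard.

Our results are as follows.

- **A Trichotomy for Rule Repair.** Each threshold setting is polynomial, has approximation threshold $\ln n$, or is inapproximable within $n^{1-\varepsilon}$ with constantly many rules (**Theorem 1**). The recommended setting is of the last kind, and 23 rules suffice.
- **A Dichotomy for the MILP.** We list all thresholds for which the MILP of [9] is polynomial. For the others, including the recommended ones, it has no approximation scheme, even for keyword rules (**Theorem 2**).
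- **Repairs with Optimal Additive Error.** We give a polynomial-time algorithm that makes at most $2\min(n,m)$ more changes than necessary. This is optimal up to the factor 2 (**Theorem 4**).

Throughout, algorithms run in polynomial time and lower bounds assume $\mathrm P\ne\mathrm{NP}$.

## 2 The Repair Framework

### 2.1 Rules and Refinements

We use the model of [9]. There are $L\ge2$ classes, two of which are called POS and NEG, and an additional label ABSTAIN. Each of the datapoints $x_1,\dots,x_n$ has a known true class. The *rules* $r_1,\dots,r_m$ are binary decision trees with predicates at inner nodes and labels at leaves.

The input includes a nonempty space $\mathcal P$ of predicates available for repairs. A *refinement* replaces a leaf by a predicate from $\mathcal P$ with two arbitrarily labeled leaves. A *repair* is a sequence of refinements. All predicates are given by their values on the datapoints. As in the hardness proof of [9], the predicates of the original rules need not lie in $\mathcal P$. The space $\mathcal P$ is *partitioning* if any two datapoints differ on some predicate in it.

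### 2.2 The Rule Repair Problem

Arrange the outputs $r_j(x_i)$ in an $n\times m$ matrix. Each cell is *correct*, *wrong*, or *abstaining*. A *line* is a row or a column. For a line $v$, let $c(v)$ count its correct cells and $e(v)$ its non-abstaining cells.

We write $\alpha,\beta,\eta\in[0,1]$ for the thresholds on datapoint accuracy, rule accuracy, and evidence. These are $\tau_{acc},\tau_{racc},\tau_E$ in [9]. Put $\tau_v=\alpha$ for rows and $\tau_v=\beta$ for columns. The *margin* of a line is
$$\mu(v)=c(v)-\tau_v\,e(v).$$
A correct cell contributes $1-\tau_v$ to the margin, an abstaining cell contributes $0$, and a wrong cell contributes $-\tau_v$.

**Definition 1 (Rule repair).** A repair is *feasible* if the repaired matrix satisfies
$$e(i)\ge\eta m\ \text{ for every row } i,\qquad \mu(v)\ge0\ \text{ for every line } v.$$
Its *cost* is the number of cells that it changes. The task is to find a feasible repair of minimum cost, denoted OPT.

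A $\rho$-approximation must return a feasible repair of cost at most $\rho\cdot\mathrm{OPT}$ whenever a feasible repair exists. We call the thresholds *strict* if $\max(\alpha,\beta)=1$.

**Theorem 1 (Arbitrary predicates).** *Fix $L\ge2$ and rational $\alpha,\beta,\eta\in[0,1]$.*

*(a) Suppose $\eta\in\{0,1\}$, and the thresholds are strict or $\alpha=0$. Then rule repair is polynomial.*

*(b) Suppose $0<\eta<1$, and the thresholds are strict or satisfy $\alpha=0$ and $\beta\le1/L$. Then there is a $(\ln n+O(1))$-approximation, but no $(1-\varepsilon)\ln n$-approximation for any $\varepsilon>0$.*

*(c) In every other case there is a constant $m$ such that rule repair with $m$ rules has no $n^{1-\varepsilon}$-approximation for any $\varepsilon>0$.*

No repair costs more than $nm$, so the gap in (c) is nearly the largest possible between repairs of positive cost.

**Theorem 2 (Partitioning predicates).** *Fix $L\ge2$ and rational $\alpha,\beta,\eta\in[0,1]$. Rule repair with partitioning predicates is polynomial if any of the following holds:*
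$$\max(\alpha,\beta)=1,\qquad \beta=0,\qquad \eta=1,\qquad \alpha=\eta=0,\qquad (\alpha,\beta)=(0,\tfrac12).$$
*In every other case it has a 2-approximation, but for some $\delta>0$ no algorithm guarantees cost at most*
$$(1+\delta)\,\mathrm{OPT}+\delta\,(n+m).$$
*The lower bound holds even if $n=m$, all predicates are keyword tests, and each rule tests two keywords.*

**Two notions of accuracy.** Definition 1 measures accuracy among non-abstaining cells, as the MILP of [9] does. The formulas displayed in Section 2.2 of [9] divide by the full length of the line instead. They require $c(i)\ge\alpha m$ for rows and $c(j)\ge\beta n$ for columns. We call this *absolute accuracy*. The two notions agree when $\eta=1$, which is the setting of the hardness proof in [9]. We classify this variant too.

**Theorem 3 (Absolute accuracy).** *Fix $L\ge 2$ and rational thresholds. Under absolute accuracy, rule repair with partitioning predicates is polynomial. With arbitrary predicates:*

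*(a) it is polynomial if the thresholds are strict, or if $\alpha=0$ and $\eta\in\{0,1\}$;*

*(b) the conclusion of Theorem 1(b) holds if $\alpha=0$, $\beta<1$, and $0<\eta<1$;*

*(c) the conclusion of Theorem 1(c) holds if $0<\alpha<1$ and $\beta<1$.*

Section 3 proves the upper bounds of Theorems 1 and 2. The remaining proofs are in the appendices.

## 3 Ruleset Repair Algorithms

### 3.1 Arbitrary Predicates

Two datapoints belong to the same *block* of $r_j$ if they reach the same leaf of $r_j$ and agree on all predicates in $\mathcal P$.

**Lemma 1.** *The outputs obtainable by refining $r_j$ are exactly the labelings that are constant on its blocks. A repair realizing such a labeling can be found in polynomial time. Moreover, any choice of one partition of the datapoints per rule, with one initial label per part, arises from an instance of polynomial size.*

*Proof.* No refinement separates two members of a block. Conversely, a leaf reached by two blocks can be split by a predicate that separates them. After fewer than $n$ splits, each leaf is reached by at most one block. A leaf can then be relabeled by a refinement whose two new leaves carry the same label. For the last claim, take $\mathcal P=\{\text{true}\}$ and let each rule test membership in its parts one after another. ∎

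Thus a repair relabels blocks, and changing block $B$ costs $|B|$.

**Strict thresholds.** The accuracy constraints say exactly that no cell is wrong. A block containing two classes must therefore abstain. A single-class block with a wrong label must change, and its true class is the best choice. Correct blocks are kept.

It remains to choose which abstaining single-class blocks receive their true class. For $\eta=0$ we choose none. For $\eta=1$ we choose all and test feasibility. For $0<\eta<1$, the evidence constraints form a covering program
$$\min\Big\{\sum_B|B|z_B:\ Mz\ge b,\ z_B\in\{0,1\}\Big\}\tag{1}$$
with a nonnegative integer matrix $M$ and an integer vector $b$. The greedy algorithm approximates any such program within $1+\ln d$, where $d$ is the largest column sum of $M$ [16]. Here $d\le n$.

**The case $\alpha=0$, $\eta\in\{0,1\}$.** The row constraints are either void or forbid abstention, so the rules are independent. For each rule, a dynamic program over its blocks finds the cheapest labeling attaining each pair $(c,e)\in\{0,\dots,n\}^2$.

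**The case $\alpha=0$, $\beta\le1/L$.** Labeling $B$ with its most frequent class contributes at least $|B|/L-\beta|B|\ge0$ to the column margin. This label therefore maximizes both margin and evidence among all labels, including ABSTAIN. We may assume that every changed block receives it, and that blocks already labeled with a most frequent class are kept.

Multiply the column constraints by the denominator $s$ of $\beta$. This gives a program (1) with $d\le(s+1)n$, and hence the ratio $\ln n+O(1)$.

### 3.2 Partitioning Predicates

Now all blocks are singletons. The true class maximizes a cell's contribution to evidence and to both margins, so we may assume that every changed cell becomes correct. A repair is then a set $F$ of wrong or abstaining cells to be *corrected*.

The *profile* of $F$ on a line $v$ is the pair $(w_v,a_v)$ counting its wrong and abstaining cells in $v$. In the original matrix, define the *deficit* $D_v=-\mu(v)$. Put $b_v=\lceil\eta m\rceil-e(v)$ for rows and $b_v=0$ for columns. Then $F$ is feasible exactly when
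$$w_v+(1-\tau_v)\,a_v\ge D_v,\qquad a_v\ge b_v\qquad\text{for every line }v.\tag{2}$$
Enlarging $F$ preserves each constraint. Also, a line that violates its accuracy constraint still contains an uncorrected wrong cell.

**Tractable thresholds.** For strict thresholds, correct all wrong cells and $\max(b_i,0)$ abstaining cells in each row $i$. If $\beta=0$, only rows are constrained. If $\alpha=\eta=0$, only columns are constrained. In both cases we solve each constrained line separately by enumerating its profiles.

For the other two cases we use the theorem of Edmonds and Johnson [7]. It says that a 0/1 program with an integer constraint matrix is polynomial if the absolute values of each variable's coefficients sum to at most 2.

- If $\eta=1$, all abstaining cells must be corrected. What remains is an integer lower bound on each $w_v$, so each variable has two coefficients equal to 1.
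- If $(\alpha,\beta)=(0,\frac12)$, the constraints are $a_i\ge b_i$ for rows and $2w_j+a_j\ge2D_j$ for columns. An abstaining cell has two coefficients equal to 1, and a wrong cell has a single coefficient equal to 2.

**Factor two.** Take a smallest set satisfying each line separately, and return the union. The sets chosen for rows have total size at most OPT, and so do those chosen for columns.

### 3.3 Additive Approximation: ProfileRounding

Rounding a fractional solution of (2) can lose a unit at every line. We use a stronger relaxation in which all but $2\min(n,m)$ lines have integral profiles and lose nothing.

Let $z$ assign a value in $[0,1]$ to each wrong or abstaining cell. Extend profiles linearly, writing $\pi_v(z)=(w_v(z),a_v(z))$. Let $\Pi_v$ be the set of profiles of those cell sets in $v$ that satisfy (2) at $v$. Let $Q_v$ be the convex hull of the incidence vectors of these sets.

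Of the two families of lines, rows and columns, let $\mathcal V_1$ be one of smaller size and $\mathcal V_2$ the other. Define
$$Q=\{z:\ \pi_v(z)\in\operatorname{conv}\Pi_v\ \text{ for } v\in\mathcal V_1,\quad z|_v\in Q_v\ \text{ for } v\in\mathcal V_2\}.$$

> **Algorithm 1: ProfileRounding**
>
> 1. Find a vertex $z$ of $Q$ minimizing $\sum z_{ij}$.
> 2. Find a set $F$ with $|F|\le\sum z_{ij}$ such that, on every line, each of $w_v$, $a_v$, and $w_v+a_v$ is the floor or ceiling of its value at $z$.
> 3. While some line violates its accuracy constraint, add an uncorrected wrong cell of that line to $F$.
> 4. Realize $F$ by refinements, using Lemma 1.

**Theorem 4 (Additive error).** *Let the predicates be partitioning and the thresholds be part of the input.*

*(a) ProfileRounding runs in polynomial time and returns a feasible repair of cost at most $\mathrm{OPT}+2\min(n,m)$. If $\alpha=0$, the cost is also at most $\mathrm{OPT}+m$.*

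*(b) For every $\varepsilon>0$, no algorithm guarantees cost at most $\mathrm{OPT}+(1-\varepsilon)m$, even when $\alpha=0$.*

By Theorem 2, the order $\min(n,m)$ is also optimal for each fixed intractable choice of thresholds.

## 4 Related Work

**Repairing labeling functions.** The model, the MILP, and the NP-hardness theorem that we strengthen are due to Li et al. [9]. They also showed that partitioning predicates can realize any desired outputs, an observation that Lemma 1 extends. We know of no later complexity result for this problem.

**Demand matching and edge cover.** In terms of the cells left unchanged, the accuracy constraints in (2) form a generalized demand matching problem. Shepherd and Vetta [14] proved that cardinality demand matching has no approximation scheme. That result does not settle our setting, where the thresholds dictate all coefficients and the deficits are determined by the matrix.

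Ahmadian and Friggstad [1] and Pan and Goemans [11] give bicriteria algorithms with bounded violation at every vertex. Paying for such a violation at every line would cost order $n+m$. Chandrasekaran and Kalathur [3] use disjunctive programming to obtain multiplicative guarantees for flexible edge cover.

**Techniques.** Our description of $Q_v$ is Balas's disjunctive formulation [2]. The count of fractional profiles is a Shapley–Folkman type dimension argument, and the flow rounding follows the approach of Shmoys and Tardos [15]. The gadget in Case I of Appendix C is the scheduling reduction of Lenstra, Shmoys, and Tardos [8]. Chekuri and Khanna [4] used a gap version of this kind of reduction for generalized assignment. Our lower bounds start from the results listed in Appendix A.

## 5 Conclusions and Future Work

We classified rule repair for all fixed thresholds, for arbitrary and partitioning predicates, and for both notions of accuracy in [9]. At the recommended thresholds, weak predicates make the problem essentially inapproximable with 23 rules. With partitioning predicates it remains hard, but can be solved to within two extra changes per rule.

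Two constants remain open for partitioning predicates. The best coefficient of $\min(n,m)$ in the additive error, with thresholds in the input, lies between 1 and 2. For each intractable setting, the best approximation ratio lies above 1 and is at most 2.

## A Hardness Results Used

**Fact 1** [6]. For every $\xi>0$, set cover on $N$ elements is NP-hard to approximate within $(1-\xi)\ln N$.

An instance of *bounded three-dimensional matching* (3DM) consists of disjoint sets $U_1,U_2,U_3$ of size $q$ and triples $T\subseteq U_1\times U_2\times U_3$. Each element $u$ lies in $d_u\le3$ triples. We may assume $d_u\ge1$, since otherwise no perfect matching exists. Thus $q\le|T|\le3q$. Let $\nu$ be the largest number of pairwise disjoint triples.

**Fact 2** ([12]; see [10, Theorem 2.2] for this form). For some $\varepsilon_0>0$, it is NP-hard to distinguish $\nu=q$ from $\nu\le(1-\varepsilon_0)q$.

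**Fact 3** [5]. For every $\xi>0$, it is NP-hard to distinguish hypergraphs on $m$ vertices that have a vertex cover of size at most $\xi m$ from those whose vertex covers all have size at least $(1-\xi)m$.

In all reductions we may assume that the source instance is larger than any given constant.

## B Proof of Theorem 1

Section 3.1 gives the algorithms. For the lower bounds, Lemma 1 lets us specify an instance by its matrix and its blocks.

### B.1 The Logarithmic Lower Bound

Let $0<\eta<1$, and suppose there is a $(1-\varepsilon)\ln n$-approximation with $0<\varepsilon<1$. Take a set cover instance $S_1,\dots,S_\ell\subseteq U$ with $|U|=N$ and optimum $k$. Put $\xi=\varepsilon/4$ and $K=\lceil N^{1+2\xi}\rceil$. Fix an integer $g\ge2$ with $1-1/g\ge\eta$.

- The datapoints are $U$ and padding sets $P_1,\dots,P_g$, each of size $K+N$. All have true class POS.
- There are $m=g\ell$ rules, in $g$ groups of size $\ell$. A rule in group $t$ abstains on $P_t$ and returns POS on the other padding sets.
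- Exactly $\lceil\eta m\rceil-1$ rules, all outside group 1, return POS on all of $U$. The others abstain on $U$. This is possible because $m-\ell\ge\eta m$.
- The $j$-th rule of group 1 has a block $B_j$ consisting of $S_j$ and $N-|S_j|$ points of $P_1$. In every rule, the remaining datapoints are grouped into blocks by their output.

Each $B_j$ has size $N$, every other block has size at least $K$, and $n=O(N^{1+2\xi})$. No cell is wrong. Padding points have enough evidence, and each point of $U$ is one vote short.

**From covers to repairs.** Giving the label POS to the blocks of an optimal cover is a feasible repair of cost $kN$.

**From repairs to covers.** A feasible repair of cost less than $K$ changes only blocks $B_j$. The corresponding sets cover $U$, and their number is the cost divided by $N$.

If $k\le N^\xi$, the assumed algorithm returns a repair of cost at most $kN\ln n<K$. This yields a cover of size at most
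$$k(1-\varepsilon)\ln n\le k\big((1-2\xi)\ln N+O(1)\big).$$
If $k>N^\xi$, we use greedy set cover. After $\lceil k\ln(N/k)\rceil$ steps it leaves at most $k$ elements uncovered, so its cover has size at most $k((1-\xi)\ln N+2)$. Running both methods and keeping the smaller cover found contradicts Fact 1. ∎

### B.2 The Polynomial Lower Bound

The thresholds in part (c) satisfy either $0<\alpha<1$ and $\beta<1$, or else $\alpha=0$, $1/L<\beta<1$, and $0<\eta<1$. We reduce from deciding whether a 3DM instance has a perfect matching.

Each triple meets at most six others. We can therefore color the triples greedily with $1,\dots,7$ so that triples of the same color are disjoint. Replace the instance by seven disjoint copies with cyclically shifted colors, and let $q$ now denote the new size. The answer is unchanged. If a perfect matching exists, there is now one with exactly $q/7$ triples of each color.

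**Common construction.** Let $0<\varepsilon<1$ and $K=q^{\lceil2/\varepsilon\rceil}$. The number of rules is a constant $m\ge7$ that depends only on the thresholds. If $\eta<1$, we require $m-6\ge\eta m$.

There are $O(q)$ *core* datapoints. For each triple $t$ of color $j$, rule $r_j$ has a *small block* $B_t$ of $O(1)$ core datapoints. A core datapoint either is private to one small block, or is associated with an element $u$ and lies in all $B_t$ with $u\in t$. The coloring ensures that the small blocks of one rule are disjoint.

Cells outside small blocks are *frozen*. They contain POS, NEG, or, only when $\eta<1$, ABSTAIN. In each rule, the frozen cells with the same output form one block. We add the following padding datapoints:

- $K$ POS points and $K$ NEG points on which all rules are correct;
- if $\eta<1$, for each $j$, another $K$ POS points on which $r_j$ abstains and all other rules are correct.

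Padding rows satisfy their constraints. Every frozen block has size at least $K$, so a repair of cost less than $K$ changes only small blocks. After such a repair, each column has at least $2K$ correct cells and $O(q)$ wrong cells. Since $\beta<1$, its margin is positive and of order $K$. Only Case 3 will alter this, for the first seven columns.

In each case we prove the following claim: *a feasible repair changing only small blocks exists if and only if a perfect matching exists.*

**Case 1: $0<\alpha<1$, $\beta<1$, $\eta=1$.** Choose $m$ so that $\alpha m$ is an integer between $2$ and $m-2$. Small blocks initially output NEG. Associate two datapoints with each element $u$:

- a POS point with $\alpha m-1$ correct frozen cells;
- a NEG point with $\alpha m-(d_u-1)$ correct frozen cells.

Their other frozen cells are wrong. The first point requires at least one of the $d_u$ blocks of $u$ to output POS. The second requires at least $d_u-1$ of them to output NEG. Hence the POS blocks of a feasible repair form a perfect matching. Conversely, changing the blocks of a perfect matching to POS is feasible.

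**Case 2: $0<\alpha<1$, $\beta<1$, $\eta<1$.** Choose $m=h+3$ with $\alpha h$ an integer. Small blocks initially abstain. The core datapoints are listed below. Their remaining frozen cells abstain.

| Datapoint | Class | Correct frozen cells | Wrong frozen cells | Initial margin |
|---|---|---|---|---|
| one private to each $B_t$ | POS | $\alpha h$ | $(1-\alpha)h$ | $0$ |
| one for each element $u$ | POS | $\alpha h-1$ | $(1-\alpha)h$ | $-(1-\alpha)$ |
| one for each element $u$ | NEG | $\alpha h$ | $(1-\alpha)h-1$ | $\alpha$ |

Each of these rows has at least $m-4\ge\eta m$ votes. A private point is satisfied exactly when its block outputs POS or abstains. Given this, the POS point of $u$ is satisfied exactly when at least one block of $u$ outputs POS. The NEG point of $u$ is satisfied exactly when at most one does. The claim follows.

For $\alpha=\beta=\eta=0.7$ we can take $h=20$, giving $m=23$.

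**Case 3: $\alpha=0$, $1/L<\beta<1$, $0<\eta<1$.** Fix an integer $\sigma\ge3$ such that $\Delta=\sigma(\beta L-1)\ge1$. Small blocks initially abstain.

Associate one POS point with each element. It has $\lceil\eta m\rceil-1$ correct frozen cells, and its other frozen cells abstain. Fill each $B_t$ with private points until it contains exactly $\sigma$ points of every class. All frozen cells of private points contain POS, so these points have enough evidence. Giving $B_t$ any class label changes the margin of its rule by $\sigma-\beta\sigma L=-\Delta$.

We next tune the margins of the first seven rules. For $j\le7$, add NEG points on which $r_j$ returns POS, the other six of these rules abstain, and all later rules are correct. Their cells are frozen, and each such point has $m-6\ge\eta m$ votes. It lowers the margin of $r_j$ by $\beta<\Delta$ and leaves the other six margins unchanged. By adding $O(K)$ points, we can thus arrange that
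$$\frac q7\,\Delta\ \le\ \mu(j)\ <\ \Big(\frac q7+1\Big)\Delta\qquad(j=1,\dots,7).$$

A change of small blocks is now feasible exactly when the changed triples cover all elements and include at most $q/7$ triples of each color. A cover of $3q$ elements by at most $q$ triples is a perfect matching. Conversely, a perfect matching with $q/7$ triples of each color meets both conditions. This proves the claim.

**The gap.** In all cases $n=O(K)$. If a perfect matching exists, then $\mathrm{OPT}=O(q)$, and
$$n^{1-\varepsilon}\,\mathrm{OPT}=O(qK^{1-\varepsilon})=O(K/q),$$
which is less than $K$ for large $q$. Otherwise, no feasible repair costs less than $K$. An $n^{1-\varepsilon}$-approximation would distinguish the two situations. ∎

## C Proof of Theorem 2

Section 3.2 gives the algorithms. The remaining thresholds have $0<\beta<1$ and $\eta<1$, and fall into three cases:

- **Case I:** $0<\alpha<1$.
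- **Case II:** $\alpha=0$, $\eta>0$, and $\beta>\frac12$.
- **Case III:** $\alpha=0$, $\eta>0$, and $\beta<\frac12$.

Any pattern of correct, wrong, and abstaining cells can be produced by keyword rules. Give every document the true class POS and a private word, so that keyword tests are partitioning. Let $r_j$ return POS on a word $p_j$, otherwise return NEG on a word $p'_j$, and otherwise abstain. Insert these words into the documents as needed. It therefore suffices to build a matrix from a 3DM instance.

**The core.** There is one core column for each triple. In Cases II and III, each element $u$ has one core row, which abstains in the columns of the triples containing $u$.

In Case I, the elements of $U_1\cup U_2$ have such rows. Each $u\in U_3$ instead has $d_u-1$ rows, which are wrong in the columns of the triples containing $u$.

All other core cells are correct. The number $R$ of core rows is $q+|T|$ in Case I and $3q$ otherwise. Thus $R\le4q$.

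**Padding.** Extend the core to a matrix with $n=m=Cq$, where $C$ is a large integer constant. Cells lying in both a padding row and a padding column are correct. Each padding line then has at most $4q$ cells that are not correct, so it satisfies its constraints once $1-4/C\ge\max(\alpha,\beta,\eta)$.

The padding cells of different core lines can be chosen independently. Suppose a core line has threshold $\tau=p/s\in(0,1)$ in lowest terms. We can give it any constant deficit $D$ that is an integer multiple of $1/s$, as follows. Choose
$$e\in\{Cq-s-2,\dots,Cq-3\}\quad\text{with}\quad pe\equiv sD\pmod s,$$
and put $c=\tau e-D$, an integer. For large $C$, both $c$ and $e-c$ are at least $4q$. The core part of the line has at most $4q$ cells, of which at most three abstain. We can therefore complete the line to have exactly $c$ correct and $e-c$ wrong cells. It then has deficit $D$ and at most $s+2$ abstentions.

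**Core rows.** In Case I, give each core row deficit $1-\alpha$. Its evidence constraint holds for large $C$. The row is satisfied exactly when at least one of its cells is corrected.

In Cases II and III, pad each core row to have exactly $\lceil\eta m\rceil-1$ votes. This is possible for large $C$ because $0<\eta<1$. The row is satisfied exactly when at least one of its abstaining cells is corrected.

**Core columns.** Let $s$ be the denominator of $\beta$ in lowest terms, and put $\gamma=1-\beta$. Give every core column the deficit $D$ in the table below, and define
$$\varphi(w,a)=\max\{0,\lceil D-w-\gamma a\rceil\}.$$
The stated bounds on $D$ hold because $\gamma$ is a multiple of $1/s$ in $(0,1)$, with $2\gamma<1$ in Case II and $2\gamma>1$ in Case III.

| Case | $D$ | Bounds on $D$ | Values of $\varphi$ |
|---|---|---|---|
| I | $\gamma+\frac1s$ | $\gamma<D\le\min(1,2\gamma)$ | $0$ if $w\ge1$ or $a\ge2$, and $1$ otherwise |
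| II | $2\gamma+\frac1s$ | $2\gamma<D\le\min(1,3\gamma)$ | $\varphi(0,a)=1,1,1,0$ for $a=0,1,2,3$ |
| III | $1+\gamma+\frac1s$ | $1+\gamma<D\le\min(2,3\gamma)$ | $\varphi(0,a)=2,2,1,0$ for $a=0,1,2,3$ |

A *selection* consists of one cell from each core row whose correction satisfies that row. Let $(w_t,a_t)$ be its profile in column $t$, and put $\Phi=\sum_{t\in T}\varphi(w_t,a_t)$. Then
$$\mathrm{OPT}=R+\min_{\text{selections}}\Phi.\tag{3}$$
Indeed, every feasible set contains a selection. Each further cell raises a column's margin by at most 1, so column $t$ needs at least $\varphi(w_t,a_t)$ further cells. Conversely, correcting wrong cells until column $t$ is satisfied uses at most that many.

Let $\Phi_0$ equal $0$, $|T|-q$, and $2(|T|-q)$ in Cases I, II, and III, respectively.

**From matchings to repairs.** Given a perfect matching, let each row with abstaining core cells select the column of its element's matching triple. In Case I, assign the $d_u-1$ rows of $u\in U_3$ bijectively to the unmatched triples containing $u$. In every case this gives $\Phi=\Phi_0$.

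**From repairs to matchings.** We show that every selection has $\Phi\ge\Phi_0+(q-\nu)/2$.

*Case I.* Call $u\in U_3$ good if $\varphi(w_t,a_t)=0$ for all triples $t$ containing $u$. Since $u$ has only $d_u-1$ rows, one of these triples has $w_t=0$. If $u$ is good, that triple has $a_t=2$, so it is selected by both of its elements in $U_1\cup U_2$. The triples obtained from different good elements are therefore disjoint. Hence at most $\nu$ elements are good, and $\Phi\ge q-\nu$.

*Case II.* The triples with $a_t=3$ are pairwise disjoint. Hence $\Phi\ge|T|-\nu=\Phi_0+q-\nu$.

*Case III.* Here $\varphi(0,a)\ge2-a/2-\frac12\mathbf 1[a=3]$. We have $\sum_ta_t\le3q$, and at most $\nu$ triples have $a_t=3$. Hence
$$\Phi\ge2|T|-\frac{3q+\nu}{2}=\Phi_0+\frac{q-\nu}{2}.$$

**The gap.** Put $\kappa=R+\Phi_0\le7q$. By (3) and Fact 2, it is NP-hard to distinguish $\mathrm{OPT}=\kappa$ from $\mathrm{OPT}\ge\kappa+\varepsilon_0q/2$. In the first situation,
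$$(1+\delta)\,\mathrm{OPT}+\delta(n+m)\le\kappa+\delta(7+2C)q.$$
Any positive $\delta<\varepsilon_0/(14+4C)$ proves the theorem. ∎

## D Proof of Theorem 4

### D.1 Correctness of ProfileRounding

**Solving the relaxation.** For a profile $p\in\Pi_v$, the polytope $\{z|_v:\ 0\le z|_v\le1,\ \pi_v(z)=p\}$ has integral vertices, because it prescribes integer sums over two disjoint sets of coordinates. Consequently, $Q_v$ is the projection of the system
$$z|_v=\sum_{p\in\Pi_v}z^p,\qquad 0\le z^p\le\lambda_p\mathbf 1,\qquad \pi_v(z^p)=\lambda_p\,p,\qquad \lambda\ge0,\qquad \sum_p\lambda_p=1.$$
Each $\Pi_v$ has polynomial size and can be listed using (2). We can thus optimize over $Q$ by linear programming. The lexicographically smallest optimal $z$ is a vertex of $Q$, and is found with at most $nm+1$ linear programs.

Every feasible set gives a point of $Q$, and correcting all cells is feasible. Hence $Q$ is nonempty and $\sum z_{ij}\le\mathrm{OPT}$.

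**Lemma 2.** *At a vertex $z$ of $Q$, at most $2\min(n,m)$ lines have a nonintegral profile.*

*Proof.* Let $f_1$ and $f_2$ count these lines in $\mathcal V_1$ and $\mathcal V_2$. For each such line $v\in\mathcal V_2$, the point $z|_v$ is not a vertex of $Q_v$. So there is a nonzero direction $d^v$, supported on $v$, with $z|_v\pm d^v\in Q_v$. These directions have disjoint supports and span a space of dimension $f_2$.

We impose homogeneous linear equations on a vector $d$ in this space. Consider a line $v\in\mathcal V_1$.

- If $\pi_v(z)$ is integral, require $\pi_v(d)=0$. This is two equations.
- Otherwise, $\pi_v(z)$ is not a vertex of $\operatorname{conv}\Pi_v$, so it lies in the relative interior of a segment in that set. Require $\pi_v(d)$ to be parallel to the segment. This is one equation.

There are $2|\mathcal V_1|-f_1$ equations in total. If $f_2$ exceeded this number, there would be a nonzero solution $d$. Then $z\pm\theta d\in Q$ for small $\theta>0$, contradicting that $z$ is a vertex. Hence $f_1+f_2\le2|\mathcal V_1|$. ∎

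**Rounding.** Build a network with a source, a sink, and three nodes $v,v_W,v_A$ for each line $v$.

- A row $i$ has arcs from the source to $i$, and from $i$ to $i_W$ and $i_A$.
- A column $j$ has arcs from $j_W$ and $j_A$ to $j$, and from $j$ to the sink.
- A wrong cell $(i,j)$ is an arc $i_W\to j_W$, and an abstaining cell is an arc $i_A\to j_A$.

Cell arcs have capacity 1 and cost 1. The other arcs have cost 0. The vector $z$ extends to a flow in which the three arcs of line $v$ carry $w_v(z)$, $a_v(z)$, and their sum. Bound every arc between the floor and ceiling of its flow. An integral minimum-cost flow within these bounds gives the set $F$ required in Step 2.

**Completing the repair.** Rounding preserves every evidence constraint, because $b_v$ is an integer. A line with an integral profile keeps that profile and satisfies (2). On any other line,
$$w_v+(1-\tau_v)a_v=\tau_v\,w_v+(1-\tau_v)(w_v+a_v)$$
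decreases by less than 1. Correcting one more wrong cell therefore satisfies the line, and such a cell exists whenever the line is violated.

By Lemma 2, Step 3 adds at most $2\min(n,m)$ cells. If $\alpha=0$, no row can violate accuracy, so it also adds at most $m$ cells. This proves part (a). ∎

### D.2 The Additive Lower Bound

Take a hypergraph on $m$ vertices with minimum vertex cover size $k$. Create one column for each vertex. For each hyperedge $E$, create a row that abstains in the columns of $E$ and is correct elsewhere. Add one row in which all cells are wrong. Set
$$\alpha=0,\qquad\beta=1-1/n,\qquad\eta=1-1/m.$$
A row is satisfied exactly when at most one abstention remains in it. A column is satisfied exactly when its wrong cell is corrected or no abstention remains in it. We claim that $\mathrm{OPT}=\kappa+k$, where $\kappa=\sum_E(|E|-1)$.

**From covers to repairs.** Correct the wrong cells in the columns of a minimum cover. In each hyperedge row, correct all abstentions except one lying in a column of the cover. This is feasible and costs $\kappa+k$.

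**From repairs to covers.** Given a feasible set $F$, let $V'$ be the set of columns whose wrong cell is corrected, and suppose that $V'$ misses $f$ hyperedges. The rows of these hyperedges retain no abstention. Hence $|F|\ge\kappa+|V'|+f$. Adding one vertex from each missed hyperedge extends $V'$ to a cover, so $|V'|+f\ge k$.

Fact 3 with $\xi=\varepsilon/3$ now gives an NP-hard additive gap of $(1-2\varepsilon/3)m$, which proves part (b). ∎

## E Proof of Theorem 3

**Partitioning predicates.** Again we may assume that all changed cells become correct. Under absolute accuracy, the constraints are integer lower bounds on $w_v+a_v$ for each line and on $a_i$ for each row. These are lower bounds on arcs of the network in Appendix D.1. A minimum-cost flow therefore gives an optimal repair.

**Part (a).** Strict thresholds force every cell to be correct, leaving a single candidate matrix to test with Lemma 1. For $\alpha=0$ and $\eta\in\{0,1\}$, the dynamic program of Section 3.1 applies.

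**Part (b).** The most frequent class of a block maximizes both its number of correct cells and its evidence. We may give this label to every changed block, which yields a program (1) with column sums at most $2n$.

For the lower bound, use Appendix B.1 with $g$ large enough that also $(g-1)/(g+1)\ge\beta$. Every column initially has at least $(g-1)(K+N)\ge\beta n$ correct cells. Both directions of that reduction therefore hold as written.

**Part (c).** For any $\eta$, use the instance built for $\eta=1$ in Case 1 of Appendix B.2. The argument that a feasible repair of cost less than $K$ yields a perfect matching uses only the constraints $c(i)\ge\alpha m$. Conversely, the repair obtained from a perfect matching meets these constraints and has no abstentions. Since $n=2K+O(q)$, it also has $c(j)\ge2K\ge\beta n$ in every column. The same gap follows. ∎
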